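# WHAT A CAUSAL STUDENT INHERITS: SHARP BOUNDS FOR DISTILLING ROBUST GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust gate over frozen experts is deployed by distilling it into a causal router, which in general cannot represent it. We ask how much robustness such a student keeps, and how many teacher sequences it needs to keep it. Exact distillation adds at most the expert error to the risk on each domain. We show that this price is asymptotically attained on all domains at once, even as the distillation loss tends to zero and the acceptance rate tends to one. With $p$ experts of error $\epsilon$, the guarantee $\log p+\epsilon$ becomes $\log p+2\epsilon$.

Our main result concerns finite samples. For every teacher and every convex student class of dimension $d$, we construct from $n$ sequences a student that meets the guarantee of exact distillation, on all test distributions simultaneously, up to $2\sqrt{d\log((d+1)/\rho)/n}+d/n$ with probability $1-\rho$. No bound on likelihoods or their ratios is assumed. A lower bound matches this asymptotically within a factor $\sqrt2$. For mixtures of $N$ routers we close the gap: the minimax value is $(1+o(1))\sqrt{2N\log(N/\rho)/n}$, attained by a single convex program.

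## 1 INTRODUCTION

Robust modular learning (Cortes et al., 2026) combines frozen generative experts through a gate trained against the worst mixture of their domains. Anonymous (2027) introduced the unnormalized family $\mathcal G_{\infty,1}$, whose gates admit exact rejection sampling. These gates read the whole sequence. For autoregressive use, one therefore samples from the gated model and fits a causal router to the samples, a step called *Structural Distillation*. Their Theorem 10 bounds the resulting increase in risk by $\delta+C\sqrt{2\delta}$, where $\delta$ is the distillation loss.

That bound has two limitations. The constant $C$ scales with the reciprocal of the smallest sequence probability, which is exponential in the length. Also, $\delta$ cannot be driven to zero when the teacher lies outside the causal class. We therefore ask: *what does a student inherit from a teacher that it cannot imitate, and how many teacher sequences does this take?*

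One might expect that imitating the teacher well in log-loss is enough. It is not, because the adversary can place its weight on sequences that the teacher rarely produces, and can do so after seeing the student. Table 1 summarizes our answers.

**Table 1:** Increase in risk on the mixture $\lambda$. Here $\epsilon_\lambda=\sum_k\lambda_k\epsilon_k$, and the student class contains the experts.

| Student | Increase in risk | Tightness |
|---|---|---|
| Loss $\delta$ (Anonymous, 2027) | $\delta+C\sqrt{2\delta}$ | $C$ cannot be bounded |
| Exact distillation | $\epsilon_\lambda$ | Attained in the limit |
| $n$ samples, dimension $d$ | $\epsilon_\lambda+2\sqrt{d\log((d+1)/\rho)/n}+d/n$ | Sampling term within $\sqrt2$ of the minimax defect |
| $n$ samples, $N$ routers | $\epsilon_\lambda+(1+o(1))\sqrt{2N\log(N/\rho)/n}$ | Sampling term equals the minimax defect |

We establish four results.

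**(i) The Price of Exact Distillation.** The best causal student pays at most $\epsilon_\lambda$, and robust $\mathcal G_{\infty,1}$ teachers can force it to pay all of this (Theorem 4). We call any further loss the *inheritance defect* (Definition 2).

**(ii) Finite-Sample Inheritance.** An average of posterior means over disjoint batches has defect $O(\sqrt{d\log d/n})$ for $n\ge d$, in any $d$-dimensional convex class. This includes the class of all causal routers (Theorem 5).

**(iii) A Matching Lower Bound.** No learner improves this rate (Theorem 7).

**(iv) The Sharp Constant.** For a finite dictionary of routers, adding a logarithmic barrier to the training objective is asymptotically minimax, however the routers overlap (Theorem 8).

**Novelty relative to earlier work.** The upper bound in (i) is the four-point property of Csiszár & Tusnády (1984), applied to causal routers. Our contributions are its tightness for robust gates and the finite-sample theory (ii)–(iv). The closest statistical work we know is Compton et al. (2026), who determine optimal KL rates for mixtures of arbitrary densities. They evaluate the estimator on the distribution that generated the sample. Our guarantee covers every test distribution at once, and its optimal rate is different. See Appendix A.

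## 2 PRELIMINARIES

Sequences have length $T$, after padding, over a finite vocabulary. We write $\mathsf D$ for the KL divergence. There are $p\ge2$ sources $\mathsf p_k$ and autoregressive experts $\pi_k$, with errors $\epsilon_k=\mathsf D(\mathsf p_k\|\pi_k)$. For mixture weights $\lambda$, let $\mathsf p_\lambda=\sum_k\lambda_k\mathsf p_k$. Every distribution $q$ satisfies

$$\mathsf D(\mathsf p_\lambda\|q)=\sum_k\lambda_k\mathsf D(\mathsf p_k\|q)-\mathsf D^\lambda_{\rm JSD},\qquad \mathsf D^\lambda_{\rm JSD}=\sum_k\lambda_k\mathsf D(\mathsf p_k\|\mathsf p_\lambda).\tag{1}$$

**Teachers.** A gate $g\ge0$ belongs to $\mathcal G_{\infty,1}$ if $\sum_k\max_xg(x,k)\le1$. It defines the measure $\pi_g(x)=\sum_kg(x,k)\pi_k(x)$, of mass $Z_g\le 1$, and the teacher $\tau=\pi_g/Z_g$. Rejection sampling from $\tau$ accepts with probability at least $Z_g$. A *robust gate* $g^*$ minimizes $\max_k\widetilde{\mathsf D}(\mathsf p_k\|\pi_g)$ over $\mathcal G_{\infty,1}$, where

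$$\widetilde{\mathsf D}(\mu\|\pi_g)=\sum_x\mu(x)\log\frac{\mu(x)}{\pi_g(x)}+Z_g-1.$$

Let $\Delta(Z)=Z-1-\log Z$. When the errors are finite, Theorem 5 of Anonymous (2027) gives, for the robust teacher and every $k$,

$$\mathsf D(\mathsf p_k\|\tau)+\Delta(Z_{g^*})\le\Lambda:=\log\sum_je^{\epsilon_j}.\tag{2}$$

**Students.** A causal router $\gamma$ assigns a probability vector over experts to each prefix. It generates

$$\pi_\gamma(x)=\prod_t\sum_k\gamma(x_{<t},k)\,\pi_k(x_t\mid x_{<t}).$$

Let $\mathcal C_{\rm causal}$ be the set of these distributions.

More generally, a *student class* is a compact convex set $\mathcal C$ of distributions such that each $x$ with $\tau(x)>0$ has positive mass under some member. Its dimension $d$ is that of its affine hull. An *exact student* is a minimizer of $\mathsf D(\tau\|\cdot)$ over $\mathcal C$.

**Lemma 1 (Properties of $\mathcal C_{\rm causal}$).** *The set $\mathcal C_{\rm causal}$ contains the experts and is a student class for every teacher. Its dimension is at most $p-1$ times the number of prefixes of length less than $T$.*

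All proofs are in the appendices.

## 3 INHERITANCE UNDER EXACT DISTILLATION

### 3.1 The Inheritance Defect

On a test distribution $\mu$, a student can fail because its teacher is poor or because its class is poor. We measure what it loses beyond these two terms.

**Definition 2 (Inheritance Defect).** *The defect $\Gamma(q)$ is the smallest $\xi$ such that, for every distribution $\mu$,*

$$\mathsf D(\mu\|q)\le\mathsf D(\mu\|\tau)+\min_{e\in\mathcal C}\mathsf D(\mu\|e)+\xi.\tag{3}$$

**Lemma 3 (Dual Form).** *If $q$ vanishes somewhere on the support of $\tau$, then $\Gamma(q)=\infty$. Otherwise,*

$$\Gamma(q)=\log\max_{e\in\mathcal C}R(e,q),\qquad R(e,q)=\mathbb E_{x\sim\tau}\Big[\frac{e(x)}{q(x)}\Big].$$

*For $q\in\mathcal C$ we have $\Gamma(q)\ge0$, with equality if and only if $q$ is an exact student.*

### 3.2 The Price of Exact Distillation

**Theorem 4 (Exact Inheritance).** *Let $q^*$ be any exact student in $\mathcal C_{\rm causal}$.*

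***(a)** For every teacher and every $\lambda$,*

$$\mathsf D(\mathsf p_\lambda\|q^*)\le\mathsf D(\mathsf p_\lambda\|\tau)+\sum_k\lambda_k\epsilon_k.$$

***(b)** Fix $t_1,\dots,t_p>0$. There is a family of instances on $3p$ sequences of length two, with every expert positive on all of them and $\epsilon_k\to t_k$, with the following property. For every choice of robust gate and exact student, $Z_{g^*}\to1$ and $\mathsf D(\tau\|q^*)\to0$, while uniformly in $\lambda$,*

$$\mathsf D(\mathsf p_\lambda\|\tau)=\Lambda-\mathsf D^\lambda_{\rm JSD}+o(1),$$

$$\mathsf D(\mathsf p_\lambda\|q^*)=\Lambda-\mathsf D^\lambda_{\rm JSD}+\sum_k\lambda_k\epsilon_k+o(1).$$

**Interpretation.** Over instances with errors at most $\epsilon$, the worst-case risk of the distilled robust gate is exactly $\log p+2\epsilon$. The untrained mixture $\sum_ke^{\epsilon_k-\Lambda}\pi_k$ is causal and has risk at most $\log p+\epsilon$. Perfect training can therefore be worse than none.

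The mechanism is that an expert's error is charged twice. If the expert underweights a continuation, the teacher rarely produces it. The router then rarely selects that expert, and when it does, the expert still underweights the continuation.

Part (b) is consistent with the bound $\delta+C\sqrt{2\delta}$, because $C$ diverges along the family. It rules out any replacement that vanishes with $\delta$ and depends otherwise only on $p$, $T$, the vocabulary and a bound on the errors.

## 4 INHERITANCE FROM FINITE SAMPLES

The learner now knows $\mathcal C$ and receives $n\ge1$ independent sequences from $\tau$. Plain maximum likelihood is not enough. If $\mathcal C$ is a full simplex and some point has teacher mass $1/n$, with $n\ge2$, its defect is infinite with probability at least $1/4$.

### 4.1 Algorithm and Guarantee

For a sample $S$, define the posterior mean under the uniform measure on $\mathcal C$:

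$$q_S=\frac{\int_{\mathcal C}q\,\prod_{x\in S}q(x)\,dq}{\int_{\mathcal C}\prod_{x\in S}q(x)\,dq}\in\mathcal C.$$

**Algorithm 1** Batch-Averaged Distillation

1. **Input:** a class $\mathcal C$, $n$ teacher sequences, and an integer $m\ge1$.
2. Form disjoint batches $S_1,\dots,S_m$ of size $s=\lfloor n/m\rfloor$.
3. **Output:** $\widehat q=\frac1m\sum_{i=1}^mq_{S_i}$.

**Theorem 5 (Finite-Sample Inheritance).** *For every distribution $\tau$ and every student class of dimension $d\ge1$, Algorithm 1 satisfies*

$$\mathbb E\big[e^{m\Gamma(\widehat q)}\big]\le(d+1)\Big(1+\frac d{s+1}\Big)^m.$$

*Let $\rho\in(0,1)$, $L=\log\frac{d+1}\rho$ and $m=\lceil\sqrt{nL/d}\,\rceil$. Then, with probability at least $1-\rho$,*

$$\Gamma(\widehat q)\le2\sqrt{\frac{dL}n}+\frac dn.$$

The class may have infinitely many extreme points, yet uniformity over all of them costs only $\log(d+1)$. The proof uses no covering argument. Averaging $m$ batches upgrades a first-moment bound on $1/q_S(x)$ to an $m$-th moment bound on $1/\widehat q(x)$. Hölder's inequality then reduces every comparator to the centroid of $\mathcal C$.

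A small class already gives robustness over source mixtures.

**Corollary 6 (Repairing a Trained Router).** *Fix any router $\gamma_0$ and let $\mathcal C=\operatorname{conv}\{\pi_{\gamma_0},\pi_1,\dots,\pi_p\}$. Put $\xi=2\sqrt{p\log((p+1)/\rho)/n}+p/n$. From $n$ fresh sequences, Algorithm 1 returns a causal student such that, with probability at least $1-\rho$,*

$$\mathsf D(\tau\|\widehat q)\le\mathsf D(\tau\|\pi_{\gamma_0})+\xi,$$

$$\mathsf D(\mathsf p_\lambda\|\widehat q)\le\mathsf D(\mathsf p_\lambda\|\tau)+\sum_k\lambda_k\epsilon_k+\xi\quad\text{for all }\lambda.$$

The number of sequences needed is independent of the length, the vocabulary, and the sizes of the gate and router.

### 4.2 Lower Bound and Sharp Constant

In this subsection $L=\log(N/\rho)$ with $0<\rho\le1/3$. Limits are taken along any sequence of parameters with

$$N\to\infty,\qquad n/(NL)\to\infty.\tag{4}$$

**Theorem 7 (Minimax Lower Bound).** *Let $\mathcal C$ be the simplex of distributions on $N$ points, and fix $c\in(0,1)$. Eventually along (4), every possibly randomized learner has a teacher for which*

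$$\mathbb P\Big(\Gamma(\widehat q)>c\sqrt{2NL/n}\Big)>\rho.$$

This is the gating problem with $T=1$, point-mass experts and constant gates. The bound also holds for $\mathcal C_{\rm causal}$ at any length, with $N=p^T$ and suitable experts (Appendix D).

Now let $\mathcal C=\operatorname{conv}\{f_1,\dots,f_N\}$ for arbitrary distributions $f_j$, such as experts or trained routers. The *barrier student* is $\widehat q=\sum_j\widehat w_jf_j$, where $\widehat w$ maximizes, over probability vectors,

$$\sum_{i=1}^n\log\sum_jw_jf_j(x_i)+\beta\sum_j\log w_j,\qquad\beta=\sqrt{\frac{nL}{2N}}.\tag{5}$$

This concave objective needs only the cached likelihoods $f_j(x_i)$.

**Theorem 8 (Sharp Constant for Dictionaries).** *Along (4), uniformly over dictionaries and teachers, the barrier student satisfies, with probability at least $1-\rho$,*

$$\Gamma(\widehat q)\le(1+o(1))\sqrt{2NL/n}.$$

Thus $(2+o(1))N\log(N/\rho)/\xi^2$ sequences are necessary and sufficient for defect $\xi$, as $N\to\infty$ and $\xi\to0$. To first order, overlapping routers and an unrealizable teacher are no harder than disjoint routers and a realizable one.

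## 5 CONCLUSION

A causal student inherits its teacher's risk plus one additional copy of the expert error, and this is tight for robust gates. The same guarantee holds from finite samples, up to a defect of order $\sqrt{d\log d/n}$ that cannot be improved in general. Appendix F discusses limitations.

## A EXTENDED DISCUSSION OF RELATED WORK

**Information projections.** An exact student is a reverse information projection. The condition $R(e,q^*)\le1$ is classical (Csiszár & Tusnády, 1984) and underlies optimal e-variables (Larsson et al., 2024). Lardy et al. (2023) give conditions under which an approximate projection yields an approximate e-variable. In that language, Theorem 5 constructs one from samples for any finite-dimensional convex null on a finite space, with no condition on likelihood ratios.

**Mixture estimation.** Dalalyan & Sebbar (2017) treat dictionaries under boundedness assumptions. Compton et al. (2026) allow arbitrary dictionaries. They obtain the optimal rate $(N+\log N\log(1/\rho))/n$ for $\mathsf D(\tau\|\widehat q)$ when $\tau\in\mathcal C$, with misspecified extensions. This is the single choice $\mu=\tau$ in (3), and Theorem 7 shows that their rate is impossible for all $\mu$. On a full simplex, (5) is additive smoothing and can be analyzed with binomial tails; Mourtada (2025) studies confidence-dependent smoothing there. Overlapping dictionaries provide no such counts.

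**Techniques.** Lemma 1 is a version of Kuhn's (1953) equivalence of mixed and behavioral strategies. The estimator $q_S$ is Cover's (1991) portfolio, and the contraction in Lemma 9 appears in its analysis by Blum & Kalai (1999). That lemma extends the classical leave-one-out calculation for Laplace's rule (see Mourtada & Gaïffas, 2022). Batch averaging (Zhang et al., 2013), logarithmic barriers for log-loss (Tsai et al., 2023), and moment bounds by leaving out several points (Zhivotovskiy, 2017) are established tools.

## B EXACT DISTILLATION

### B.1 Proof of Lemma 1

Constant one-hot routers give the experts, whose supports cover that of any teacher. The class is a continuous image of a product of simplices, so it is compact.

For a mixture of two students, the conditional law after a prefix of positive mass is a convex combination of their two conditionals. It is therefore a convex combination of the expert conditionals. This proves convexity.

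For $q=\pi_\gamma$ and a prefix $h$, put $y(h,k)=q(h)\gamma(h,k)$. Then $y(h,p)=q(h)-\sum_{k<p}y(h,k)$, and $q(hv)=\sum_ky(h,k)\pi_k(v\mid h)$ for each token $v$. By induction on length, $q$ is an affine function of the variables $y(h,k)$ with $k<p$. ∎

### B.2 Proof of Lemma 3

If $q(x)=0<\tau(x)$, take $\mu$ to be the point mass at $x$. Otherwise fix $e\in\mathcal C$. Only distributions $\mu$ supported on $\{\tau e>0\}$ matter, and for these,

$$\mathsf D(\mu\|q)-\mathsf D(\mu\|\tau)-\mathsf D(\mu\|e)=\sum_x\mu(x)\log\frac{\tau(x)e(x)}{q(x)\mu(x)}\le\log R(e,q).$$

Equality holds for $\mu\propto\tau e/q$, which proves the formula.

Taking $\mu=\tau$ gives $\Gamma(q)\ge\mathsf D(\tau\|q)-\min_{e\in\mathcal C}\mathsf D(\tau\|e)$. So $\Gamma\ge0$ on $\mathcal C$, and only exact students can have zero defect. Conversely, at an exact student $q$, the derivative of $\mathsf D(\tau\|\cdot)$ toward any $e\in\mathcal C$ is $1-R(e,q)$, which must be nonnegative. ∎

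### B.3 Proof of Theorem 4

For (a), apply Lemmas 1 and 3 with $e=\sum_k\lambda_k\pi_k$. Joint convexity gives $\mathsf D(\mathsf p_\lambda\|e)\le\sum_k\lambda_k\epsilon_k$.

For (b), let $\eta\to0$ and $a_k=e^{-t_k/\eta}$. Sequences are pairs $(k,i)$ with $k\in\{1,\dots,p\}$ and $i\in\{0,1,2\}$. Define three laws for the second token:

$$s_k=(1-\eta-a_k,\ \eta,\ a_k),\qquad u_k=(1-\eta-a_k,\ a_k,\ \eta),\qquad v_k=(1-2a_k^2,\ a_k^2,\ a_k^2).$$

Source $k$ emits $k$ and then draws from $s_k$. Expert $k$ first emits $k$ with probability $1-\eta$, and otherwise a uniformly chosen other token. It continues with $u_k$ after $k$, and with $v_j$ after $j\ne k$. Hence

$$\epsilon_k=-\log(1-\eta)+(\eta-a_k)\log(\eta/a_k)\to t_k.$$

The entropy of $s_k$ tends to zero. So the chain rule gives, uniformly over distributions $q$,

$$\mathsf D(\mathsf p_k\|q)\ge-\log q(k)-\eta\log q(1\mid k)-o(1),\tag{6}$$

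where $q(k)$ is the first-token marginal.

*Step 1: the teacher rarely emits 1 or 2.* Each expert gives $(k,1)$ mass at most $a_k$, and the gate values at a point sum to at most one. Thus $\pi_{g^*}(k,1)\le a_k$.

Also $\pi_{g^*}(k,2)\le a_k$. Otherwise, at $x=(k,2)$, the derivative $1-\mathsf p_j(x)/\pi_{g^*}(x)$ of the $j$-th risk with respect to the mass at $x$ would be positive for every $j$. Slightly shrinking $g^*(x,\cdot)$ would then lower every risk.

By (2), $Z_{g^*}\ge e^{-\Lambda-1}$ and $\tau(k)\ge e^{-\Lambda}$. Therefore $\tau(1\mid k)$ and $\tau(2\mid k)$ are at most $C_0a_k$, with $C_0$ independent of $\eta$.

*Step 2: the teacher's risk.* Combining (2) and (6),

$$-\log\tau(k)+t_k-o(1)\le\mathsf D(\mathsf p_k\|\tau)\le\Lambda-\Delta(Z_{g^*}).$$

So $\tau(k)\ge\exp(t_k-\Lambda+\Delta(Z_{g^*})-o(1))$. The $\tau(k)$ sum to one, and $\sum_ke^{t_k-\Lambda}\to1$. This forces $Z_{g^*}\to1$ and $\tau(k)e^{\Lambda-t_k}\to1$. Hence $\mathsf D(\mathsf p_k\|\tau)=\Lambda+o(1)$.

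By the definition of $\mathcal G_{\infty,1}$, some mixture $e$ of experts satisfies $e\ge\pi_{g^*}$. Thus $\mathsf D(\tau\|q^*)\le\mathsf D(\tau\|e)\le-\log Z_{g^*}\to0$.

*Step 3: the student's risk.* Write $q^*(\cdot\mid k)=\theta u_k+(1-\theta)v_k$. By the chain rule, $\theta$ minimizes the divergence from $\tau(\cdot\mid k)$. Optimality in the direction of $v_k$ gives

$$\sum_i\tau(i\mid k)\frac{v_k(i)}{q^*(i\mid k)}\le1.$$

Keeping only $i=0$ yields $q^*(0\mid k)\ge v_k(0)-2C_0a_k$. On the other hand, $q^*(0\mid k)\le v_k(0)-\theta\eta$. Therefore

$$\theta\le2C_0a_k/\eta,\qquad q^*(1\mid k)\le(2C_0/\eta+1)a_k^2.$$

Now (6), part (a) and (2) give

$$-\log q^*(k)+t_k-o(1)\le\mathsf D(\mathsf p_k\|q^*)-\epsilon_k\le\Lambda.$$

The summation argument of Step 2 shows that $\mathsf D(\mathsf p_k\|q^*)=\Lambda+\epsilon_k+o(1)$. Identity (1) extends both risk formulas to all $\lambda$. ∎

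## C FINITE-SAMPLE INHERITANCE

All points below lie in the support of $\tau$. At such a point, $q\mapsto q(x)$ is positive on the relative interior of $\mathcal C$, so $q_S$ is well defined and $q_S(x)>0$. Let $\bar e=q_\varnothing$ be the centroid of $\mathcal C$.

**Lemma 9 (Leave-One-Out Inequality).** *Fix $x_0,\dots,x_s$ and $e\in\mathcal C$. Let $S_{-i}$ be these points with $x_i$ removed. Then*

$$\sum_{i=0}^s\frac{e(x_i)}{q_{S_{-i}}(x_i)}\le s+1+d.$$

*In particular, the case $s=0$ gives $e(x)\le(d+1)\bar e(x)$.*

*Proof.* Let $F(q)=\prod_iq(x_i)$ and $J=\int_{\mathcal C}F$. Let $J_{-i}$ be the same integral with the $i$-th factor omitted, so that $q_{S_{-i}}(x_i)=J/J_{-i}$.

For $t\in[0,1)$, the map $q\mapsto(1-t)q+te$ sends $\mathcal C$ into itself with Jacobian $(1-t)^d$. Since $F\ge0$,

$$(1-t)^d\int_{\mathcal C}F\big((1-t)q+te\big)\,dq\le J.$$

The left side is a polynomial in $t$ that equals $J$ at zero. Its derivative there is thus nonpositive:

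$$-dJ+\sum_i\big(e(x_i)J_{-i}-J\big)\le0.$$

Divide by $J$. ∎

**Proof of Theorem 5.** Let $\phi(x)=\mathbb E[1/q_S(x)]$ for $S\sim\tau^s$, and let $c=1+d/(s+1)$. The function $\phi$ is deterministic, positive and finite. Lemma 9 and exchangeability give

$$\sum_x\tau(x)e(x)\phi(x)\le c\qquad\text{for every }e\in\mathcal C.\tag{7}$$

By the AM–GM inequality, $\widehat q(x)^{-m}\le\prod_{i=1}^mq_{S_i}(x)^{-1}$. The batches are independent, so $\chi(x)=1/(\phi(x)\widehat q(x))$ satisfies

$$\mathbb E[\chi(x)^m]\le1\qquad\text{for every }x.\tag{8}$$

For any $e\in\mathcal C$, Hölder's inequality, (7) and $e\le(d+1)\bar e$ give

$$R(e,\widehat q)^m=\Big(\sum_x\tau e\phi\,\chi\Big)^m\le c^{m-1}\sum_x\tau e\phi\,\chi^m\le(d+1)\,c^{m-1}\sum_x\tau\bar e\phi\,\chi^m.$$

The last expression does not depend on $e$. By (8), and (7) applied to $\bar e$, its expectation is at most $(d+1)c^m$. With Lemma 3, this is the moment bound.

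Markov's inequality and $s+1>n/m$ now give $\Gamma(\widehat q)\le dm/n+L/m$ with probability at least $1-\rho$. Substitute the stated $m$. ∎

**Proof of Corollary 6.** The class has dimension at most $p$ and lies in $\mathcal C_{\rm causal}$ by Lemma 1. If it is a singleton, the defect is zero; otherwise Theorem 5 bounds the defect by $\xi$. Apply (3) with $\mu=\tau$ and with $\mu=\mathsf p_\lambda$. ∎

## D MINIMAX LOWER BOUND

**Proof of Theorem 7.** On the simplex, $\Gamma(q)=\log\max_k\tau_k/q_k$. Put $\xi=c\sqrt{2NL/n}$, which tends to zero. Fix $\eta\in(0,1)$ and $c'$ with $(1+\eta)^4c^2<c'<1$.

Draw $\tau$ from the symmetric Dirichlet law with parameter $a=\eta n/N$, noting that $a\to\infty$. Given the counts $n_k$, the posterior is Dirichlet with parameters $\alpha_k=a+n_k$. Their sum is $\alpha_0=(1+\eta)n$. Write $\omega_k=\alpha_k/\alpha_0$ and $\bar\alpha=\alpha_0/N$.

Call $k$ *heavy* if $\alpha_k>(1+\eta)\bar\alpha$. Marginally, $\alpha_k$ has mean $\bar\alpha$ and variance at most $\bar\alpha/\eta$. Since $t\le2(t-1)^2/\eta^2$ for $t>1+\eta$,

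$$\mathbb E\sum_{k\text{ heavy}}\omega_k\le\frac2{\eta^3\bar\alpha}\to0.$$

So with probability $1-o(1)$ the heavy indices have total weight at most $\eta/4$. Condition on such a sample and on the output $q$. Define $z_k$ by $e^\xi q_k=\omega_k(1+z_k)$, so that $\sum_k\omega_kz_k=e^\xi-1$. The learner fails if $\tau_k>\omega_k(1+z_k)$ for some $k$.

*Case 1: some $z_k$ is negative.* The posterior of $\tau_k$ is a Beta law with mean $\omega_k$ and both parameters at least $a$. It is asymptotically normal, so failure has probability at least $1/2-o(1)\ge1.4\rho$.

*Case 2: all $z_k$ are nonnegative.* Put $z=(1+\eta)(e^\xi-1)$. By Markov's inequality, the indices with $z_k\le z$ have weight at least $\eta/2$. Each non-heavy index has weight at most $2/N$. So at least $\eta N/8$ non-heavy indices have $z_k\le z$.

For these indices, $\alpha_k\to\infty$ and $\omega_k\to0$. By Stirling's formula, $\tau_k/\omega_k-1$ has density

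$$(1+o(1))\sqrt{\alpha_k/2\pi}\,\exp\big(-(1+o(1))\alpha_kt^2/2\big),$$

uniformly for $0\le t\le z+\alpha_k^{-1/2}=o(1)$. Moreover, $\alpha_kz^2/2\le(1+o(1))(1+\eta)^4c^2L$. Integrating over $[z,z+\alpha_k^{-1/2}]$ shows that eventually each such index fails with probability at least $e^{-c'L}$.

Dirichlet coordinates are negatively associated (Joag-Dev & Proschan, 1983), so $\mathbb P(\tau_k\le y_k\ \forall k)\le\prod_k\mathbb P(\tau_k\le y_k)$ for all thresholds $y_k$. Since $N=\rho e^L$, the failure probability is eventually at least

$$1-\exp\Big(-\frac\eta8\,\rho\, e^{(1-c')L}\Big)\ge1-e^{-3\rho}\ge1.4\rho.$$

Averaged over the prior, the failure probability is thus at least $(1-o(1))\,1.4\rho>\rho$. Some teacher attains at least this average. ∎

**Longer sequences.** Take the vocabulary $\{1,\dots,p\}$. At every prefix, let expert $k$ emit $k$ with probability $1-\zeta$, and otherwise a uniformly chosen other token. Every distribution $\tau$ is then a teacher: use a small multiple of $\tau(x)/\pi_1(x)$ as $g(x,1)$, and set the other gates to zero. For each sequence, some router generates it with probability $(1-\zeta)^T$. Hence

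$$\Gamma(q)\ge\log\max_x\frac{\tau(x)}{q(x)}+T\log(1-\zeta).$$

Taking $\zeta$ small enough transfers Theorem 7 to $\mathcal C_{\rm causal}$ with $N=p^T$.

## E THE BARRIER STUDENT

We prove Theorem 8. Along (4), both $L$ and $\beta/L$ tend to infinity.

Write $f(x)=(f_1(x),\dots,f_N(x))$. For a sample $S$, let $b(S)$ be the unique maximizer over $(0,\infty)^N$ of

$$\sum_{x\in S}\log(b\cdot f(x))+\beta\sum_l\log b_l-\sum_lb_l.$$

It satisfies

$$\sum_{x\in S}\frac{f_l(x)}{b\cdot f(x)}+\frac\beta{b_l}=1\qquad\text{for all }l.\tag{9}$$

Multiplying by $b_l$ and summing gives $\sum_lb_l=|S|+N\beta$. So the solution of (5) is $b(S)/(n+N\beta)$. By Lemma 3,

$$\Gamma(\widehat q)=\log\Big(1+\frac{N\beta}n\Big)+\log\max_jU_j,\qquad U_j=n\,\mathbb E_{x\sim\tau}\Big[\frac{f_j(x)}{b(S)\cdot f(x)}\Big].\tag{10}$$

Fix $j$ and an integer $1\le m\le2\beta$. We bound truncated $m$-th moments of $U_j$.

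*Step 1: leaving out $m$ points.* Draw $x_1,\dots,x_{n+m}$ independently from $\tau$. For an ordered $m$-tuple $I$ of distinct indices, let $b^I$ be the solution with those points removed. Set

$$\Sigma=\sum_I\prod_{i\in I}\frac{f_j(x_i)}{b^I\cdot f(x_i)}.$$

There are at least $n^m$ tuples. By exchangeability, for any interval $J$,

$$\mathbb E\big[U_j^m\,\mathbf 1\{b_j(S)\in J\}\big]\le\mathbb E\big[\Sigma\,\mathbf 1\{b^I_j\in J\text{ for some }I\}\big].\tag{11}$$

In Steps 2–5 the points are fixed. Let $b$ be the solution on all $n+m$ of them. Define probability vectors $r_i$ by $r_{il}=b_lf_l(x_i)/(b\cdot f(x_i))$. By (9), $B:=\sum_ir_{ij}=b_j-\beta$. We may assume $B>0$, since otherwise $\Sigma=0$.

For a tuple $I$, put

$$u_l=\frac{b_l^I}{b_l}-1,\qquad a_i=r_i\cdot u,\qquad G=\sum_{i\in I}\Big(\frac1{1+a_i}-1\Big).$$

The corresponding term of $\Sigma$ is $\prod_{i\in I}r_{ij}/(b_j(1+a_i))$.

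Let $\mathbf P$ and $\mathbf E$ refer to drawing $m$ indices independently with probabilities $P_i=r_{ij}/B$. Let $\Omega$ be the event that they are distinct. Using $y\le e^{y-1}$ for each factor,

$$\Sigma\le e^{-m\beta/b_j}\,\mathbf E\big[\mathbf 1_\Omega\, e^G\big].\tag{12}$$

*Step 2: stability.* Let $\psi(a)=a^2/(1+a)$. Subtract (9) for $b^I$ from (9) for $b$, multiply by $b_lu_l$, and sum over $l$. This gives

$$\sum_{i\notin I}\psi(a_i)+\beta\sum_l\psi(u_l)=-\sum_{i\in I}a_i.\tag{13}$$

Adding $\sum_{i\in I}\psi(a_i)$ to both sides yields

$$G=\sum_{i=1}^{n+m}\psi(a_i)+\beta\sum_l\psi(u_l).\tag{14}$$

Let $\kappa\ge1$ be the smallest number such that every $1+u_l$ lies in $[1/\kappa,\kappa]$. Every $1+a_i$ lies in the same interval, and $\max_l\psi(u_l)=(\kappa-1)^2/\kappa$. So (13) gives $\beta(\kappa-1)^2/\kappa\le m(1-1/\kappa)$, that is,

$$\kappa\le1+m/\beta\le3.\tag{15}$$

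Define

$$A=\beta\,\mathrm{Id}+\sum_{i=1}^{n+m}r_ir_i^\top,\qquad W=\sup_{v^\top Av\le1}\sum_{i\in I}|r_i\cdot v|.$$

By (14), $u^\top Au\le\kappa G$. Also $G\le\kappa\sum_{i\in I}|a_i|\le\kappa W\sqrt{u^\top Au}$. Hence

$$G\le\kappa^3W^2,\qquad\kappa\le1+9W/\sqrt\beta.\tag{16}$$

The second bound follows from $\beta(\kappa-1)^2/\kappa\le G\le27W^2$.

*Step 3: concentration of $W$.* Extend $W$ to tuples with repetitions. Let $\sigma=\sum_iP_i^2\le1/B$, and let $r$ equal $r_i$ with probability $P_i$. Whenever $v^\top Av\le1$,

$$|r\cdot v|\le\beta^{-1/2},\qquad\mathbf E|r\cdot v|\le\sqrt\sigma,\qquad\mathbf E(r\cdot v)^2\le1/b_j.$$

The second bound is Cauchy–Schwarz. For the third, add the inequalities $B\,\mathbf E(r\cdot v)^2\le\sum_i(r_i\cdot v)^2$ and $\beta\,\mathbf E(r\cdot v)^2\le\beta\|v\|_2^2$. Therefore

$$W\le m\min\big(\sqrt\sigma,\,b_j^{-1/2}\big)+Y,\qquad Y=\sup_{v^\top Av\le1}\sum_{i\in I}\big(|r_i\cdot v|-\mathbf E|r\cdot v|\big).\tag{17}$$

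We have $0\le Y\le2\sqrt\beta$. Symmetrization, contraction and $r^\top A^{-1}r\le1/\beta$ give $\mathbf EY\le2\sqrt{m/\beta}\le3$.

We use the following consequence of Bousquet's (2002) inequality. Let $X$ be the supremum of sums of $m$ i.i.d. centered terms, each at most one and of variance at most $s^2$. Then

$$\mathbf P(X\ge\mathbf EX+t)\le\exp\Big(-\frac t2\log\Big(1+\frac t{ms^2+2\mathbf EX}\Big)\Big).$$

Apply this to $X=\sqrt\beta\,Y$. The denominator is at most $\beta\nu$, where $\nu=m/b_j+6/\sqrt\beta$. For $0\le y\le2\sqrt\beta$, concavity of the logarithm gives

$$\mathbf P(Y\ge3+y)\le\exp\Big(-\frac{y^2}4\log\Big(1+\frac2\nu\Big)\Big).$$

For larger $y$ the probability is zero. Integrating, for every $M>0$ there is $\nu_M>0$ such that

$$\mathbf E\,e^{MY^2}\le2e^{18M}\qquad\text{whenever }\nu\le\nu_M.\tag{18}$$

*Step 4: a low moment, for every $b_j$.* Let $\theta_0=\min(1/8,\nu_3/2)$ and take $m=m_0:=\lfloor\theta_0\beta\rfloor$. Since $b_j\ge\beta$, (18) applies with $M=3$ for large $\beta$. By (15)–(17), $G\le3m_0^2/b_j+3Y^2$. Thus (12) gives, for an absolute constant $C_1$,

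$$\Sigma\le C_1\exp\big(-m_0\beta/(2b_j)\big).\tag{19}$$

*Step 5: a nearly critical moment, for large $b_j$.* Fix $\theta\in(0,2)$ and take $m=\lfloor\theta\beta\rfloor$. Choose $\eta\in(0,1)$ with $(1/2+4\eta)\theta<1$. Suppose $b_j\ge K\beta$, where $K$ and $\beta$ are large enough in terms of $\theta$ and $\eta$.

Put $w=m\sqrt\sigma\le2\sqrt{\beta/(K-1)}$. If $Y\le\eta w$, then (16) and (17) give $\kappa\le1+36/\sqrt{K-1}$, and so $G\le(1+3\eta)w^2$. Otherwise $W\le2Y/\eta$. In both cases,

$$G\le(1+3\eta)w^2+108\,Y^2/\eta^2\qquad\text{on }\Omega.$$

The distinctness requirement cancels half of the leading term. To see this, let $\Pi_t$ be the probability that the first $t$ draws are distinct. Let $y_i$ be the probability that they are distinct and include $i$. Then

$$y_i=tP_i\,\mathbf P(t-1\text{ draws are distinct and avoid }i)\ge tP_i(\Pi_t-y_i).$$

Since $P_i\le1/B$, it follows that

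$$\Pi_t-\Pi_{t+1}=\sum_iP_iy_i\ge\frac{t\sigma\,\Pi_t}{1+m/B}.$$

Multiplying over $t<m$ gives

$$\log\mathbf P(\Omega)\le-\binom m2\frac\sigma{1+m/B}\le-(1-\eta)\frac{w^2}2.$$

Hölder's inequality and (18), with $M=108/\eta^3$, now yield

$$\mathbf E[\mathbf 1_\Omega e^G]\le e^{(1+3\eta)w^2}\,\mathbf P(\Omega)^{1-\eta}\,\big(\mathbf Ee^{MY^2}\big)^\eta\le C_\theta\exp\big((1/2+4\eta)m^2/B\big),$$

where $C_\theta\ge1$ is a constant. We have $B\ge(1-1/K)b_j$ and $m\le\theta\beta$. For large $K$, the last exponent is therefore at most $m\beta/b_j$. By (12),

$$\Sigma\le C_\theta\qquad\text{whenever }b_j\ge K\beta.\tag{20}$$

*Step 6: conclusion.* By (15), $b_j^I$ and $b_j$ are within a factor of three. Inserting (19) and (20) into (11),

$$\mathbb E\big[U_j^{m_0}\mathbf 1\{b_j(S)\le3K\beta\}\big]\le C_1e^{-m_0/(18K)},\qquad\mathbb E\big[U_j^m\mathbf 1\{b_j(S)>3K\beta\}\big]\le C_\theta.$$

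Since $\beta/L\to\infty$, the first bound is eventually below $\rho/(2N)$. By Markov's inequality and a union bound, with probability at least $1-\rho$,

$$\log\max_jU_j\le\frac{L+\log(2C_\theta)}m.$$

On this event, (10) gives

$$\Gamma(\widehat q)\le\frac{N\beta}n+(1+o(1))\frac L{\theta\beta}=\Big(\frac12+\frac1\theta+o(1)\Big)\sqrt{\frac{2NL}n}.$$

No constant depends on the dictionary or the teacher, and the student does not depend on $\theta$. Letting $\theta\uparrow2$ completes the proof. ∎

## F LIMITATIONS

- **General convex classes.** The minimax leading constant lies between $\sqrt2$ and $2$. We determine it only for dictionaries, in terms of their size.
- **Computation.** Algorithm 1 integrates over $\mathcal C$, and the dimension of the full causal class can be exponential in $T$. We report no experiments.
- **Size of the defect.** With no samples, the centroid already has defect at most $\log(d+1)$, by Lemma 9. Our rates describe the cost of driving it to zero.
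- **Access to the gate.** The lower bound concerns learners that see only teacher sequences. A learner that knows the ceilings $\max_xg(x,k)$ can deploy the rejection sampler's proposal, which is causal. At acceptance rate $\alpha$, it loses at most $\log(1/\alpha)$ on every test distribution, and so it avoids the loss in Theorem 4(b).
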